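# Approximate KKT Points with Slowly Growing Multipliers and a Balanced Proximity Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dutta, Deb, Tulshyan and Arora proved that a limit of modified $\epsilon_k$-KKT points, with $\epsilon_k\to0$, is a Karush-Kuhn-Tucker (KKT) point if a Mangasarian-Fromovitz type constraint qualification holds there. We replace the qualification by a growth condition on the multipliers. Suppose that the data are piecewise $C^2$ with tame (for example, polynomial or analytic) pieces. Then, for almost every linear perturbation of the objective and with no constraint qualification, the limit is a KKT point whenever the multipliers are $o(\epsilon_k^{-1/4})$. The rate can be relaxed to $o(\epsilon_k^{-1/2})$ for $C^2$ data, and to $o(\epsilon_k^{-1})$ when subgradients are taken at the iterates. All three rates are sharp. In the same setting we obtain a proximity measure that bounds the distance to the KKT set, even at infeasible points. For weakly convex constraints and every locally Lipschitz objective, the same rates give stationarity with respect to the limiting normal cone. We also show that, for locally Lipschitz data, the original proximity measure of a feasible point never exceeds its optimality gap.

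## 1 Introduction

An optimization run is commonly stopped once the KKT conditions are nearly satisfied. This practice is justified only if points with a small violation lie near a true KKT point. Dutta et al. [12] studied the question for feasible iterates of a locally Lipschitz problem. They introduced modified $\epsilon$-KKT points and an associated proximity measure. Their main theorem states that limits of such points are KKT points under the basic constraint qualification. Related measures and extensions appear in [13, 14, 17].

The qualification has since been weakened to cone-continuity [3] and its non-smooth analogues [19]. This line of improvement is exhausted, because cone-continuity is necessary for the theorem to hold for all smooth objectives. It fails on simple problems, among them problems with complementarity constraints, and it concerns a limit point that the user does not know. The multipliers, on the other hand, are available at every iteration. We therefore ask how fast they may grow before a small violation stops being informative.

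We first define balanced $\epsilon$-KKT points, in which the errors in complementarity and feasibility are weighted by the size of the multipliers. Our main result, Theorem 3.5, concerns tame piecewise smooth data and almost every linear perturbation of the objective. It shows that a convergent sequence of balanced $\epsilon_k$-KKT points tends to a KKT point, at the rate $O(\sqrt{\epsilon_k})$. The constraints are not perturbed, no qualification is assumed, and the iterates may be infeasible. The three growth rates of the abstract follow, and they do not depend on the dimension or on the degeneracy of the constraints.

We then fix the objective and drop tameness. Theorem 3.7 contains the main theorem of [12] as a special case. For weakly convex constraints and slowly growing multipliers, it gives the KKT conditions under a qualification strictly weaker than both cone-continuity and the local error bound. Finally, we answer the reverse question raised in [12]: every feasible sequence converging to a local minimizer of a locally Lipschitz problem consists of modified $\epsilon_k$-KKT points with $\epsilon_k\to0$.

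Section 2 collects the background. Section 3 contains the definitions, the theorems, the proximity measures and a comparison with earlier work. Section 4 tests the sharpness of the results on small problems, and Section 5 concludes.

## 2 KKT Conditions and Classes of Data

We consider the problem (P):

$$\begin{array}{rl}\text{Minimize}& f(x),\\ \text{Subject to}& g_i(x)\le0,\quad i=1,\dots,m,\end{array}$$

where all functions are locally Lipschitz on $\mathbb R^n$. The feasible set is $C$, and $I(x)=\{i:g_i(x)=0\}$. For $v\in\mathbb R^n$, problem (P$_v$) has the same constraints and the objective $f(x)-\langle v,x\rangle$.

### 2.1 KKT Points and Stationary Points

We write $\partial$ for the Clarke subdifferential. It is convex-valued and locally bounded, has a closed graph, and reduces to the gradient for $C^1$ functions [9]. For $x\in C$ let

$$K(x)=\Big\{\sum_{i\in I(x)}u_i\psi_i:\ u_i\ge0,\ \psi_i\in\partial g_i(x)\Big\}.$$

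A feasible $x$ is a *KKT point* if $0\in\partial f(x)+K(x)$. The *basic constraint qualification* (BCQ) holds at $x$ if a sum of the above form vanishes only when all its $u_i$ are zero.

A vector $w$ is a *proximal normal* to a closed set $D$ at $y\in D$ if, for some $M\ge0$, we have $\langle w,z-y\rangle\le M\|z-y\|^2$ for all $z\in D$ near $y$. The *limiting normal cone* $N_D(x)$ consists of the limits of proximal normals at points $y_k\to x$ of $D$ [20]. We call $x\in C$ *stationary* if $0\in\partial f(x)+N_C(x)$. Every local minimizer is stationary.

### 2.2 Weakly Convex and Piecewise Smooth Data

A locally Lipschitz function $h$ is *weakly convex* if for every ball $B$ there is $\rho$ such that

$$h(y)\ge h(x)+\langle\psi,y-x\rangle-\tfrac\rho2\|y-x\|^2\qquad\forall\,x,y\in B,\ \psi\in\partial h(x).\tag{1}$$

Convex functions, functions with locally Lipschitz gradient, and finite sums and maxima of these are weakly convex.

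Fix an o-minimal structure on the real field [10]. We call a function *tame* if its restriction to every ball is definable in this structure. With the globally subanalytic structure, all semialgebraic functions and all real-analytic functions on $\mathbb R^n$ are tame. Sets described by first-order formulas in definable data, including derivatives and tangent spaces, are definable. We use two further facts from [10].

- **(T1)** A definable set has a finite partition into definable embedded $C^2$ submanifolds, compatible with any finite family of definable subsets.
- **(T2)** If $A\neq\emptyset$ is definable of dimension $d$, then $\overline A\setminus A$ is definable of dimension less than $d$. Hence its image under a linear map into $\mathbb R^d$ has Lebesgue measure zero.

We call $h$ *tame piecewise smooth* if it is continuous and there are finitely many tame $C^2$ functions $h_j$ on $\mathbb R^n$, its *pieces*, with $h(x)\in\{h_j(x)\}_j$ for every $x$. Any function built from analytic ones by finitely many sums, products, maxima, minima and absolute values is of this kind.

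A piece $h_j$ is *essentially active* at $x$ if $x$ lies in the closure of the interior of $\{h=h_j\}$. This is a closed condition on $x$, and it implies $h_j(x)=h(x)$. The function $h$ is locally Lipschitz, and by [21, Proposition 4.3.1],

$$\partial h(x)=\operatorname{conv}\{\nabla h_j(x):h_j\text{ is essentially active at }x\}.\tag{2}$$

## 3 Approximate KKT Conditions with Unbounded Multipliers

For $u\in\mathbb R^m_+$ we write $U=1+\sum_iu_i$, and likewise $U_k$ for $u^k$. Throughout, $\{\epsilon_k\}$ is a positive sequence tending to zero.

### 3.1 Modified and Balanced $\epsilon$-KKT Points

**Definition 3.1** ([12]) *A feasible point $x$ is a modified $\epsilon$-KKT point if there are $\hat x$ with $\|\hat x-x\|\le\sqrt\epsilon$, subgradients $\zeta\in\partial f(\hat x)$ and $\psi_i\in\partial g_i(\hat x)$, and $u\in\mathbb R^m_+$ such that*

$$\Big\|\zeta+\sum_iu_i\psi_i\Big\|\le\sqrt\epsilon,\qquad\sum_iu_ig_i(x)\ge-\epsilon.$$

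The infimum $\epsilon^*(x)$ of such $\epsilon$ is the KKT-proximity measure of [12]. The theorem we improve, [12, Theorem 3.6], says that if modified $\epsilon_k$-KKT points converge to $\bar x$ and BCQ holds at $\bar x$, then $\bar x$ is a KKT point.

**Definition 3.2** *A point $x\in\mathbb R^n$, feasible or not, is a balanced $\epsilon$-KKT point if there are $\zeta\in\partial f(x)$, $\psi_i\in\partial g_i(x)$ and $u\in\mathbb R^m_+$ such that*

1. $\|\zeta+\sum_iu_i\psi_i\|\le\sqrt\epsilon$,
2. $U\sum_iu_ig_i(x)\ge-\epsilon$,
3. $U^2g_i(x)\le\epsilon$ *for* $i=1,\dots,m$.

A KKT point is a balanced $\epsilon$-KKT point for every $\epsilon>0$, however large its multipliers are. Items 2 and 3 together give

$$\sum_iu_i\max\{0,-g_i(x)\}\le2\epsilon/U.\tag{3}$$

For modified $\epsilon_k$-KKT points $x_k$, with auxiliary points $\hat x_k$ and multipliers $u^k$, we consider three growth conditions:

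- **(G1)** $\|u^k\|=o(\epsilon_k^{-1/4})$.
- **(G2)** $\|u^k\|=o(\epsilon_k^{-1/2})$, and $f$ and all $g_i$ are $C^2$.
- **(G3)** $\|u^k\|=o(\epsilon_k^{-1})$, and $\hat x_k=x_k$.

The choice $\hat x_k=x_k$ is the one made in [12] for smooth problems.

**Lemma 3.3** *Let $x_k\to\bar x$ be modified $\epsilon_k$-KKT points. Under (G1) the points $\hat x_k$, and under (G2) or (G3) the points $x_k$, are balanced $\epsilon_k'$-KKT points with the same multipliers and with $\epsilon_k'\to0$.*

**Proof:** Let $L$ be a Lipschitz constant of all $g_i$ on a ball containing the points involved, so that $|g_i(\hat x_k)-g_i(x_k)|\le L\sqrt{\epsilon_k}$. Under (G1) we may take $\epsilon_k'=U_k\epsilon_k+LU_k^2\sqrt{\epsilon_k}$.

Under (G2), let $\rho$ be a Lipschitz constant of all the gradients on that ball. Moving from $\hat x_k$ to $x_k$ changes the gradient of the Lagrangian by at most $\rho U_k\sqrt{\epsilon_k}$, so we may take $\epsilon_k'=(1+\rho)^2U_k^2\epsilon_k$. Under (G3) we take $\epsilon_k'=U_k\epsilon_k$. □

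### 3.2 KKT Limits for Almost Every Objective

We need an elementary quadratic variational principle, in the spirit of Borwein and Preiss [8].

**Lemma 3.4** *Let $D$ be a closed subset of a Euclidean space, let $\varphi$ be continuous, and let $z_k\in D$ converge to $\bar z$. Let $M_k\ge1$ and $\eta_k,\delta_k\ge0$ satisfy $M_k\eta_k\to0$ and $\delta_k\to0$. Suppose that, for large $k$ and all $z\in D$ with $\|z-\bar z\|\le1$,*

$$\varphi(z)\ge\varphi(z_k)-\eta_k-\delta_k\|z-z_k\|-M_k\|z-z_k\|^2.$$

*Then, for large $k$, the function $\varphi+2M_k\|\cdot-z_k\|^2$ has a local minimizer $z_k'$ on $D$, and these can be chosen so that $M_k\|z_k'-z_k\|\to0$.*

**Proof:** Let $z_k'$ minimize this function over the compact set $\{z\in D:\|z-\bar z\|\le1\}$, and put $t_k=M_k\|z_k'-z_k\|$. Comparison with $z_k$ gives $\varphi(z_k')+2t_k^2/M_k\le\varphi(z_k)$. With the hypothesis this yields $t_k^2\le M_k\eta_k+\delta_kt_k$, so $t_k\to0$. In particular $z_k'\to\bar z$, and the ball constraint is eventually inactive. □

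We can now state the main result.

**Theorem 3.5** *Let $f,g_1,\dots,g_m$ be tame piecewise smooth. There is a set $\Sigma\subset\mathbb R^n$ of Lebesgue measure zero such that the following holds for every $v\notin\Sigma$. If $x_k$ is a balanced $\epsilon_k$-KKT point of (P$_v$) and $x_k\to\bar x$, then $\bar x$ is a KKT point of (P$_v$) and*

$$\|x_k-\bar x\|=O(\sqrt{\epsilon_k}).$$

**Proof:** We add a variable that absorbs the infeasibility. We then move each iterate, by much less than $1/U_k$, onto a manifold through the limit along which the constraint gradients have constant rank.

*Step 1: The exceptional set.* Put $g_0=f$. Let $h_j$, $j\in P_i$, be the pieces of $g_i$, where the index sets $P_0,\dots,P_m$ are disjoint. For each tuple $E=(E_0,\dots,E_m)$ of nonempty sets $E_i\subset P_i$, fix $j_0\in E_0$. Let $D_E$ be the closed set of all $z=(y,s)\in\mathbb R^n\times\mathbb R$ with

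$$s\ge0,\qquad h_j(y)=h_{j_0}(y)\ \ (j\in E_0),\qquad h_j(y)\le s^2\ \ (j\in E_1\cup\dots\cup E_m).$$

For each positive integer $R$, use (T1) to partition $D_E\cap\{\|z\|<R\}$ into finitely many definable $C^2$ manifolds $S$. We require the following to be constant on each $S$: the sign of $s$, the sign of every $h_j(y)$, and the rank of every subfamily of $\{\nabla h_j(y)\}_j$. Here zero counts as a sign. Define

$$\Lambda_S=\{(z,q)\in S\times\mathbb R^{n+1}:\ (\nabla h_{j_0}(y),0)-q\perp T_zS\}.$$

This is the normal bundle of $S$ translated by a $C^1$ vector field. It is therefore a definable embedded $C^1$ manifold of dimension $n+1$.

Let $\pi(z,q)=q$. The set $\pi(\overline{\Lambda_S}\setminus\Lambda_S)$ is null by (T2). The critical values of $\pi|_{\Lambda_S}$ form a null set by Sard's theorem for $C^1$ maps between manifolds of equal dimension. Let $\Sigma'\subset\mathbb R^{n+1}$ be the union of these sets over the countably many choices of $E$, $R$ and $S$. By Fubini's theorem,

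$$\Sigma=\{v:\ (v,-\nu)\in\Sigma'\text{ for all }\nu\in(0,1)\}$$

is null. Fix $v\notin\Sigma$, and fix $\nu\in(0,1)$ such that $q=(v,-\nu)\notin\Sigma'$.

*Step 2: A reduction.* The point $\bar x$ is feasible by item 3 of Definition 3.2. We discard initial terms freely and assume $\epsilon_k\le1$. Let $\tau_k\in(0,1]$ be any sequence with $\tau_k\to0$ and $\sqrt{\epsilon_k}/\tau_k\to0$, for example $\tau_k=\epsilon_k^{1/4}$. We shall prove that $\bar x$ is a KKT point and that $\|x_k-\bar x\|=o(\tau_k)$ along a subsequence.

This suffices. If the asserted rate failed, we could pass to a subsequence with $\|x_k-\bar x\|/\sqrt{\epsilon_k}\to\infty$, and the choice $\tau_k=\|x_k-\bar x\|$ would give a contradiction.

Passing to a subsequence, assume that the set $E_i$ of essentially active pieces of $g_i$ at $x_k$ does not depend on $k$. These pieces are also essentially active at $\bar x$. By (2) there are $\lambda_j^k\ge0$, with $\sum_{j\in E_0}\lambda_j^k=1$ and $\sum_{j\in E_i}\lambda_j^k=u_i^k$ for $i\geq1$, such that

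$$\ell_k(y)=\sum_{i=0}^m\sum_{j\in E_i}\lambda_j^kh_j(y)-\langle v,y\rangle$$

satisfies $\|\nabla\ell_k(x_k)\|\le\sqrt{\epsilon_k}$. Let $\rho\ge1$ be a Lipschitz constant of all $\nabla h_j$ on the closed unit ball around $\bar x$. Then $\nabla\ell_k$ has Lipschitz constant $\rho U_k$ there.

*Step 3: Moving to a manifold through the limit.* Put $s_k=\sqrt{\epsilon_k}/U_k$ and $z_k=(x_k,s_k)$. Item 3 of Definition 3.2 gives $z_k\in D_E$, and $z_k\to\bar z=(\bar x,0)$. Let

$$\varphi(y,s)=h_{j_0}(y)-\langle v,y\rangle+\nu s.$$

For $z=(y,s)\in D_E$ with $\|z-\bar z\|\le1$ we have

$$\begin{aligned}
\varphi(z)&\ge\ell_k(y)-U_ks^2,\\
\ell_k(y)&\ge\ell_k(x_k)-\sqrt{\epsilon_k}\,\|y-x_k\|-\tfrac12\rho U_k\|y-x_k\|^2,\\
\ell_k(x_k)&\ge\varphi(z_k)-\nu s_k-\epsilon_k/U_k,\\
U_ks^2&\le2\epsilon_k/U_k+2U_k(s-s_k)^2.
\end{aligned}$$

The first line uses the definition of $D_E$, and the third uses item 2 of Definition 3.2. Combining the four lines, we get

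$$\varphi(z)\ge\varphi(z_k)-\frac{4\sqrt{\epsilon_k}}{U_k}-\sqrt{\epsilon_k}\,\|z-z_k\|-2\rho U_k\|z-z_k\|^2.$$

Apply Lemma 3.4 with $\eta_k=4\sqrt{\epsilon_k}/U_k$, $\delta_k=\sqrt{\epsilon_k}$ and $M_k=2\rho U_k/\tau_k$. This is allowed because $M_k\ge2\rho U_k$ and $M_k\eta_k=8\rho\sqrt{\epsilon_k}/\tau_k\to0$. We obtain local minimizers $z_k'=(y_k,s_k')$ on $D_E$ with $M_k\|z_k'-z_k\|\to0$. In particular,

$$U_k\|y_k-x_k\|=o(\tau_k).\tag{4}$$

Fix an integer $R>\|\bar x\|$. Along a subsequence, all $z_k'$ lie in one manifold $S$ of the corresponding partition. They are also local minimizers on $S$, so

$$\big(z_k',\ q-4M_k(z_k'-z_k)\big)\in\Lambda_S.$$

These pairs converge to $(\bar z,q)$. Since $q\notin\Sigma'$, the pair $(\bar z,q)$ belongs to $\Lambda_S$ and is a regular point of $\pi|_{\Lambda_S}$. In particular, $\bar z\in S$.

*Step 4: The KKT conditions.* Let $J=\bigcup_{i\in I(\bar x)}E_i$ and

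$$p_k=\sum_{j\in E_0}\lambda_j^k\nabla h_j(y_k)+\sum_{j\in J}\lambda_j^k\nabla h_j(y_k).$$

By (3), $u_i^k=O(\epsilon_k)$ for every constraint that is inactive at $\bar x$. Hence (4) gives

$$\|p_k-v\|\le\sqrt{\epsilon_k}+\rho U_k\|y_k-x_k\|+O(\epsilon_k)=o(\tau_k).\tag{5}$$

Along a subsequence, the first sum in $p_k$ converges to a vector $\zeta$, and $\zeta\in\partial f(\bar x)$ by (2). The second sum then converges to $v-\zeta$.

By Carathéodory's theorem for cones, the second sum equals $\sum_{j\in J'}\mu_j^k\nabla h_j(y_k)$, where $\mu_j^k\ge0$, $J'\subset J$, and the gradients involved are linearly independent. We may take $J'$ independent of $k$. Ranks are constant on $S$, which contains both $z_k'$ and $\bar z$. The vectors $\nabla h_j(\bar x)$, $j\in J'$, are therefore linearly independent. It follows that $\mu_j^k\to\mu_j\ge0$ and

$$v-\zeta=\sum_{j\in J'}\mu_j\nabla h_j(\bar x).$$

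By (2), the right side belongs to $K(\bar x)$. Thus $\bar x$ is a KKT point of (P$_v$).

*Step 5: The rate.* The functions $s$ and $h_j$, $j\in J$, vanish at $\bar z$, and hence on all of $S$. The functions $h_j-h_{j_0}$, $j\in E_0$, vanish on $S$ as well. The gradients of all these functions are normal to $S$, and so $(z_k',(p_k,-\nu))\in\Lambda_S$.

These pairs converge to the regular point $(\bar z,q)$, near which $\pi|_{\Lambda_S}$ has a Lipschitz inverse. Therefore $\|y_k-\bar x\|=O(\|p_k-v\|)$. Now (4) and (5) give $\|x_k-\bar x\|=o(\tau_k)$. □

Together with Lemma 3.3, this gives the following form of [12, Theorem 3.6] without BCQ.

**Corollary 3.6** *Let the data be tame piecewise smooth and let $v\notin\Sigma$. If modified $\epsilon_k$-KKT points of (P$_v$) converge to $\bar x$ and satisfy (G1), (G2) or (G3), then $\bar x$ is a KKT point of (P$_v$).*

**Remark 1** The smooth theorem [12, Theorem 3.2] concerns feasible points with exact complementarity and gradient error at most $\epsilon_k$. Such points are balanced $\epsilon_k^2$-KKT points. For tame $C^2$ data and $v\notin\Sigma$, the constraint qualification in that theorem can therefore be deleted with no condition on the multipliers. Moreover, $\|x_k-\bar x\|=O(\epsilon_k)$.

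### 3.3 Limits for Every Objective

We now assume neither tameness nor genericity. A qualification is imposed only on the constraints outside a chosen weakly convex family.

**Theorem 3.7** *Let the data of (P) be locally Lipschitz. Let $g_i$ be weakly convex for $i$ in a set $W\subset\{1,\dots,m\}$, and put $D=\{y:g_i(y)\le0\ \forall i\in W\}$. Let $x_k\to\bar x$ be modified $\epsilon_k$-KKT points, and put $V_k=1+\sum_{i\in W}u_i^k$. Assume that*

*(i) $V_k\|\hat x_k-x_k\|\to0$ and $\liminf_kV_k\sum_{i\in W}u_i^kg_i(\hat x_k)\ge0$;*

*(ii) the inclusion $0\in\sum_{i\in I(\bar x)\setminus W}\lambda_i\partial g_i(\bar x)+N_D(\bar x)$, with $\lambda_i\ge0$, forces all $\lambda_i=0$.*

*Then there are $\bar u_i\ge0$ such that*

$$0\in\partial f(\bar x)+\sum_{i\in I(\bar x)\setminus W}\bar u_i\partial g_i(\bar x)+N_D(\bar x).$$

For $W=\emptyset$, condition (i) is automatic and (ii) is BCQ, so we recover [12, Theorem 3.6] exactly. For $W=\{1,\dots,m\}$, condition (ii) is vacuous.

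**Proof:** Let $\zeta^k$ and $\psi_i^k$ be the subgradients in Definition 3.1, and put

$$\sigma_k=1+\sum_{i\notin W}u_i^k,\qquad w_k=\frac1{\sigma_k}\sum_{i\in W}u_i^k\psi_i^k.$$

Along a subsequence, $\zeta^k\to\zeta\in\partial f(\bar x)$, $\psi_i^k\to\psi_i\in\partial g_i(\bar x)$, $1/\sigma_k\to\lambda_0$, and $u_i^k/\sigma_k\to\lambda_i$ for $i\notin W$. Then $\lambda_0+\sum_{i\notin W}\lambda_i=1$ and

$$w_k\to w=-\lambda_0\zeta-\sum_{i\notin W}\lambda_i\psi_i.$$

Since $u_i^k|g_i(x_k)|\le\epsilon_k$, we have $\lambda_i=0$ for constraints inactive at $\bar x$. It is enough to show that $w\in N_D(\bar x)$. Indeed, (ii) then forces $\lambda_0>0$, and we divide by $\lambda_0$.

Let $\rho\ge1$ serve in (1) for all $i\in W$ on the closed unit ball $B$ around $\bar x$. Put $a_k=\|\hat x_k-x_k\|$ and $\beta_k=\max\{0,-\sum_{i\in W}u_i^kg_i(\hat x_k)\}$. For $y\in D\cap B$, we sum the inequalities (1) at $\hat x_k$ with weights $u_i^k/\sigma_k$ and obtain

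$$\langle w_k,y-\hat x_k\rangle\le\beta_k+\tfrac12\rho V_k\|y-\hat x_k\|^2.$$

With $\eta_k=\beta_k+\|w_k\|a_k+\rho V_ka_k^2$, this implies

$$\langle w,y-x_k\rangle\le\eta_k+\|w-w_k\|\,\|y-x_k\|+\rho V_k\|y-x_k\|^2.$$

By (i), $V_k\eta_k\to0$. Lemma 3.4 therefore applies with $\varphi=-\langle w,\cdot\rangle$, $z_k=x_k$ and $M_k=\rho V_k$. It gives local minimizers $y_k$ with $M_k\|y_k-x_k\|\to0$. Their local minimality means that

$$\langle w-4M_k(y_k-x_k),\,y-y_k\rangle\le2M_k\|y-y_k\|^2$$

for $y\in D$ near $y_k$. Hence $w-4M_k(y_k-x_k)$ is a proximal normal at $y_k$, and in the limit $w\in N_D(\bar x)$. □

**Corollary 3.8** *Let $f$ be locally Lipschitz and let all $g_i$ be weakly convex. Suppose that $\bar x$ is a limit of feasible balanced $\epsilon_k$-KKT points, or of modified $\epsilon_k$-KKT points satisfying (G1), (G2) or (G3). Then $\bar x$ is stationary. It is a KKT point if*

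$$N_C(\bar x)\subset K(\bar x).\tag{Q}$$

**Proof:** Take $W=\{1,\dots,m\}$. Feasible balanced points are modified points with $\hat x_k=x_k$, and they satisfy (i). By Lemma 3.3 this also covers (G2) and (G3). Under (G1) we have $U_k\|\hat x_k-x_k\|\le U_k\sqrt{\epsilon_k}\to0$, and Lemma 3.3 gives the second half of (i). □

Condition (Q) cannot be avoided by any test that accepts all local minimizers.

**Proposition 3.9** *If (Q) fails at $\bar x\in C$, there is a $C^1$ objective for which $\bar x$ is a limit of local minimizers but is not a KKT point.*

**Proof:** Take $w\in N_C(\bar x)\setminus K(\bar x)$. Choose proximal normals $w_k\to w$ at points $y_k\to\bar x$, with constants $M_k$. If $y_k=\bar x$ infinitely often, then $w$ is a regular normal at $\bar x$. By [20, Theorem 6.11], some $C^1$ function with gradient $-w$ at $\bar x$ then attains its minimum over $C$ there.

Otherwise we may assume that the $y_k$ are distinct and different from $\bar x$. Choose $r_k\to0$ with $M_kr_k\to0$ so that the closed balls of radius $r_k$ around $y_k$ are disjoint and miss $\bar x$. Let $\chi$ be a smooth function supported in the unit ball and equal to one near the origin. Set

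$$f(y)=-\langle w,y\rangle+\sum_k\chi\Big(\frac{y-y_k}{r_k}\Big)\big(\langle w-w_k,y-y_k\rangle+M_k\|y-y_k\|^2\big).$$

The terms have disjoint supports, and their $C^1$ norms are $O(\|w-w_k\|+M_kr_k)\to0$. Hence $f$ is $C^1$ and $\nabla f(\bar x)=-w$, so $\bar x$ is not a KKT point. For $y\in C$ near $y_k$,

$$f(y)-f(y_k)=-\langle w_k,y-y_k\rangle+M_k\|y-y_k\|^2\ge0.\qquad\square$$

### 3.4 The Reverse Question

For convex problems with a Slater point, [12, Theorem 3.5] shows that $\epsilon$-minimizers are modified $\epsilon$-KKT points. For local minimizers, [12, Theorem 3.8] gives a partial analogue, again with convex constraints and a Slater point. Neither assumption is needed. We use the familiar quadratic penalty argument (see [1]), with an extra variable that yields complementarity at the given point $x$.

**Theorem 3.10** *Let the data be locally Lipschitz, and let $x\in C$ and $\epsilon>0$. If $f(x)<f(y)+\epsilon$ for all $y\in C$ with $\|y-x\|\le\sqrt\epsilon$, then $x$ is a modified $\epsilon$-KKT point. Consequently,*

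$$\epsilon^*(x)\le f(x)-\inf_Cf\qquad\forall\,x\in C,$$

*and $\epsilon^*(x)\le f(x)-f(\bar x)$ for all feasible $x$ near a local minimizer $\bar x$.*

**Proof:** For each positive integer $j$, let $(y_j,t_j)$ minimize

$$f(y)+\sqrt\epsilon\,\|y-x\|+\epsilon t+\frac j2\sum_i\max\{0,\,g_i(y)-(1-t)g_i(x)\}^2$$

over $\|y-x\|\le\sqrt\epsilon$ and $0\le t\le1$. The minimum is at most $f(x)$, the value at $(x,0)$. Any cluster point $(y,t)$ therefore satisfies $g_i(y)\le(1-t)g_i(x)\le0$ and

$$f(y)+\sqrt\epsilon\,\|y-x\|+\epsilon t\le f(x)<f(y)+\epsilon.$$

So for some $j$ we have $\|y_j-x\|<\sqrt\epsilon$ and $t_j<1$.

Put $\hat x=y_j$ and $u_i=j\max\{0,g_i(y_j)-(1-t_j)g_i(x)\}$. Optimality in $y$, with the sum and chain rules of [9], gives $\zeta\in\partial f(\hat x)$ and $\psi_i\in\partial g_i(\hat x)$ such that $\|\zeta+\sum_iu_i\psi_i\|\le\sqrt\epsilon$. Since $t_j<1$, the right derivative in $t$ is nonnegative. This reads $\epsilon+\sum_iu_ig_i(x)\ge0$.

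The two bounds follow by letting $\epsilon$ decrease to the gap. In the local case, the ball of radius $\sqrt\epsilon$ around $x$ lies in the neighborhood where $\bar x$ is minimal, once $\|x-\bar x\|$ and $\epsilon$ are small. □

### 3.5 Balanced Proximity Measures for Smooth and Non-Smooth Problems

Let $\omega(x)$ be the infimum of all $\epsilon>0$ for which $x$ is a balanced $\epsilon$-KKT point. For smooth data, $\omega(x)$ is the infimum over $M\ge1$ of the optimal value of the following convex problem in $(\epsilon,u)$:

$$\begin{array}{rl}\text{Minimize}&\epsilon,\\ \text{Subject to}&\|\nabla f(x)+\sum_iu_i\nabla g_i(x)\|^2\le\epsilon,\\ &M\sum_iu_ig_i(x)\ge-\epsilon,\qquad M^2g_i(x)\le\epsilon\quad\forall i,\\ &u\ge0,\qquad1+\sum_iu_i\le M.\end{array}$$

Restricting $M$ to powers of two changes the infimum by a factor of at most four. For non-smooth data we allow a move to a neighboring point, as in [12], and set

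$$\hat\omega(x)=\inf_y\max\{\|y-x\|^2,\ \omega(y)\}.$$

**Theorem 3.11** *(a) Let the data be tame piecewise smooth, and consider (P$_v$) with $v\notin\Sigma$. Let $Z$ be its set of KKT points, and put $d(x)=\min\{1,\operatorname{dist}(x,Z)\}$. Every bounded set $B$ contains only finitely many points of $Z$, and there are $c,c'>0$ such that, on $B$,*

$$c\,d(x)^2\le\omega(x),\qquad c\,d(x)^2\le\hat\omega(x)\le c'd(x)^2.$$

*If the data are $C^2$, then also $\omega(x)\le c'd(x)$ on $B$.*

*(b) Let $f$ be $C^1$, let the $g_i$ have locally Lipschitz gradients, and let (Q) hold at $\bar x$. For any feasible sequence $x_k\to\bar x$, we have $\omega(x_k)\to0$ if and only if $\bar x$ is a KKT point of (P).*

**Proof:** (a) If $Z\cap B$ were infinite, there would be KKT points $x_k\to\bar x$ with $x_k\ne\bar x$. The choice $\epsilon_k=\|x_k-\bar x\|^4$ would contradict Theorem 3.5.

Suppose that the lower bound for $\omega$ fails. Then there are $x_k\in B$ with $\omega(x_k)<d(x_k)^2/k$, and a subsequence converges to some $\bar x$. Theorem 3.5 gives $\bar x\in Z$ and

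$$0<d(x_k)\le\|x_k-\bar x\|=O\big(d(x_k)/\sqrt k\big),$$

which is impossible. The lower bound for $\hat\omega$ follows from $d(x)\le\|y-x\|+d(y)$ and the bound for $\omega$ on the unit neighborhood of $B$.

Taking $u=0$ shows that both measures are bounded on $B$, so for the upper bounds we may assume $d(x)<1$. Let $z\in Z$ be nearest to $x$. The choice $y=z$ gives $\hat\omega(x)\le d(x)^2$. For $C^2$ data, a fixed multiplier vector of $z$, used at $x$, gives $\omega(x)=O(\|x-z\|)$. Only finitely many $z$ occur, so the constant is uniform.

(b) One direction is Corollary 3.8. For the other, use a fixed multiplier vector of $\bar x$ at every $x_k$. □

### 3.6 Comparison with Earlier Work

For smooth data, the limits of modified $\epsilon_k$-KKT points are exactly the approximate KKT (AKKT) points of Andreani et al. [1]. In one direction we discard the vanishing multipliers of the inactive constraints, and in the other we take $x_k=\bar x$. Cone-continuity [3] is therefore the weakest qualification for the unchanged theorem of [12]. The weakest qualification for the complementary AKKT condition of [5] is identified in [4], and Mehlitz [19] treats Lipschitz data.

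These sequential conditions hold at local minimizers and pass to limits by a diagonal argument. By Proposition 3.9, each of the corresponding qualifications implies (Q). The local error bound $\operatorname{dist}(y,C)\le\kappa\sum_i\max\{0,g_i(y)\}$ also implies (Q), because exact penalization [9] then gives uniformly bounded multipliers at nearby local minimizers. Section 4.3 shows that these implications are strict. The error bound has been used for the iterates of an augmented Lagrangian method in [2], and an objective-dependent qualification is given in [16].

There is a price for this gain. Unlike the AKKT condition, the balanced test may reject a minimizer that is not a KKT point.

Earlier generic results obtain a qualification by perturbing the constraints [7, 22], whereas we leave the constraints unchanged. Our use of dimension counting and Sard's theorem follows Drusvyatskiy, Ioffe and Lewis [11]. They study the subdifferential of a linearly perturbed semialgebraic function, and they perturb the constraints as well when treating multipliers. Basu and Mohammad-Nezhad [6] obtain stratified criticality for limits of central paths, with constraints in general position. The constant rank condition behind Step 4 goes back to Janin [15]; here it holds along $S$ by construction. Finally, Hölder error bounds for polynomial systems [18] can be applied to the KKT system, but their exponents depend on the data.

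## 4 Demonstration Problems

In the examples below, $t\downarrow0$.

### 4.1 Sharpness of the Growth Rates

Let $g(x)=-x^2$ on $\mathbb R$ and $f(x)=ax$ with $a>0$. Then $C=\mathbb R$, and there is no stationary point and no KKT point. The multiplier $u=a/(2t)$ makes the gradient error zero at $\hat x=t$.

- With $x=t$ we get a modified $\epsilon$-KKT point for $\epsilon=at/2$, and $u=O(\epsilon^{-1})$.
- With $x=0$ we get one for $\epsilon=t^2$, and $u=O(\epsilon^{-1/2})$.

Next let $g(x)=\max\{-x_1^2,x_2\}$ and $f(x)=ax_1-bx_2$ with $a,b>0$. Then $C=\{x_2\le0\}$, and the origin is neither stationary nor a KKT point. Take $x=(t,0)$ and $\hat x=(t,-t^2)$. Here $g(x)=0$ and $\partial g(\hat x)=\operatorname{conv}\{(-2t,0),(0,1)\}$. The multiplier $u=a/(2t)+b$ makes $x$ a modified $\epsilon$-KKT point for $\epsilon=t^4$, and $u=O(\epsilon^{-1/4})$.

Each failure occurs for an open set of linear objectives. Hence $o$ cannot be replaced by $O$ in any of (G1)–(G3), in either Corollary 3.6 or Corollary 3.8.

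The first example also shows that the weight $U$ in Definition 3.2 cannot be replaced by a smaller power. For the weight $U^2$, take $g(x)=x^2$, $f(x)=ax$, $x=-t$ and $u=a/(2t)$.

### 4.2 The Assumptions of Theorem 3.5

*An exceptional set is needed.* Take the constraints $-x_1\le0$, $-x_2\le0$, $x_1x_2\le0$ and the objective $-x_1$. Every $(0,t)$ is a KKT point, with $u=(0,0,1/t)$, but the origin is not.

*Tameness is needed.* Take the $C^\infty$ constraint $g(x)=e^{-1/x^2}\sin(1/x)$, with $g(0)=0$. For every nonzero linear objective, KKT points accumulate at $0$, which is not a KKT point.

*Pieces of class $C^{1,\alpha}$ do not suffice.* Take $g(x)=-|x|^{1+\alpha}$ with rational $\alpha\in(0,1)$, and $f(x)=ax$ with $a>0$. With $u=at^{-\alpha}/(1+\alpha)$, the point $t$ is a balanced $O(t^{1-\alpha})$-KKT point, yet there is no KKT point.

*The rate cannot be improved.* For $f(x)=x^2/2$ without constraints, $v+t$ is a balanced $t^2$-KKT point of (P$_v$), at distance $t$ from the only KKT point.

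### 4.3 A Problem Satisfying (Q) but Not the Earlier Qualifications

Let

$$g_1(x)=x_2-2x_1^2,\qquad g_2(x)=(x_2-x_1^2)^3+x_1^6.$$

Then $C=\{x_2\le0\}$ and $N_C(0)=K(0)=\mathbb R_+(0,1)$. Thus Theorem 3.11(b) applies at the origin for every $C^1$ objective.

At $(t,t^2)$ the constraint violation is $t^6$ and the distance to $C$ is $t^2$, so the error bound fails. Now take $f(x)=-x_1$ and $u=(0,1/(6t^5))$. At $(t,t^2)$ the gradient error is zero and $u_2g_2=t/6$. The origin is thus an AKKT point and a complementary AKKT point, but it is not a KKT point. The qualifications associated with these conditions in [3, 4, 19] therefore fail.

## 5 Conclusions

The constraint qualification in the theorem of Dutta et al. serves to keep the multipliers bounded. For tame piecewise smooth problems and almost every linear perturbation of the objective, slow growth is enough, and we have found the sharp rates. In that setting the balanced measure estimates the distance to the KKT set with no qualification. For an arbitrary locally Lipschitz objective and weakly convex constraints, the same rates give stationarity, and they give the KKT conditions under (Q).

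The constants in Theorem 3.11 are not explicit, and we have not tested the measure numerically. Both matters deserve attention before it is used to set tolerances in a solver.
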